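\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CF}{\mathcal{C}(F)}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\interior}{int}

\title{Critical Vertices and Betti Numbers of ReLU Networks with a Nearly Square First Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\newpage

\section{Introduction}

The architecture of a neural network limits the topology of its decision boundaries. Morse theory makes this limitation quantitative, since the level sets of a function change topology only where the function is critical.

Brooks and Masden \cite{BM} study ReLU networks which are piecewise linear (PL) Morse, meaning that no edge of the canonical polyhedral complex $\CF$ is flat. When such a network is injective on vertices, they construct a discrete gradient vector field with one critical cell for each critical vertex, together with a base point. The number of critical vertices therefore measures how far their method compresses $\CF$. They also bound this number for one family: a generic PL Morse network of architecture $(n,n+1,1)$ has at most one critical vertex \cite[Lemma 7]{BM}.

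That bound is independent of the input dimension $n$, although $\CF$ has exponentially many cells. It rests on three restrictions: there is one spare neuron, there is one hidden layer, and there are no flat edges. In this paper we determine what happens when they are relaxed.

\subsection{Contributions and Related Work}

We consider architectures $(n,n+k,w,\dots,1)$ in which $k\ge1$, the depth, and all widths after the first hidden layer are fixed, while $n\to\infty$. Either $w\ge2$ is the width of the second hidden layer, or $w=1$, by which we always mean the shallow architecture $(n,n+k,1)$. Implied constants depend only on the fixed data. Put
\[
e=\min(k,w)-1+\left\lfloor\frac{\max(k,w)}2\right\rfloor .
\]
Let $\ell(n)=\log n$ if $\min(k,w)\ge2$ and $\max(k,w)$ is odd, and let $\ell(n)=1$ otherwise.

Our main result is that $e$ is the exact growth exponent of both the number of critical vertices and the total Betti number of a regular decision boundary, when flat cells are allowed. Each of these quantities is $\Omega(n^e)$ on a set of networks of positive measure (Theorem \ref{thm:lower}), and each is $O(n^e\ell(n))$ for almost every network (Theorem \ref{thm:upper}). For example, the order of growth is $n$ for $(n,n+2,1)$ and for $(n,n+1,2,1)$, and it is $n^2$ for $(n,n+2,2,1)$. The exponent is symmetric in $k$ and $w$, and it does not depend on the layers after the second.

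We then return to PL Morse networks (Theorem \ref{thm:morse}). \emph{For these networks, a bound independent of $n$ holds exactly when $k=1$ or the architecture is $(n,n+2,1)$.} So a bound of the kind found in \cite{BM} survives any fixed additional layers. It also survives one additional neuron, where the maximum is exactly $3$. It survives neither two additional neurons, nor one additional neuron together with a second hidden layer of width at least two. For shallow PL Morse networks with $k\ge3$, the maximum is $\Theta(n^{\fl{k/2}})$. For $k,w\ge2$, our PL Morse examples have exponent $e$ when $\max(k,w)$ is odd and $e-1$ when it is even.

Betti numbers were proposed as a measure of expressivity in \cite{BS}. We use the framework of \cite{GL,GLM,Masden}, and a precursor of the bound of Brooks and Masden is \cite[Theorem 6]{GL}, on bounded components for $(n,n+1,1)$. The closest general bounds that we know are those of Ergen and Grillo \cite{EG}. Their constructions need hidden layers of width at least $2n$. Their upper bounds pass through the number of linear regions, and so are exponential in $n$ here. The recent bounds of \cite{Gharesifard} and \cite{Beshkov} concern analytic activations and images of networks, respectively. For critical vertices, counting all vertices of $\CF$ by their sign sequences gives only $O(n^{k+w})$.

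Our method pairs a Gale dual of the first layer with the weights of the second, which produces an arrangement of hyperplanes in the fixed dimension $k+w$. Several of the tools applied to it come from elsewhere. The incidence argument in Lemma \ref{lem:duality} follows Agrachev's approach to systems of quadrics \cite{Agrachev}, a setting in which Betti numbers are also polynomial in the dimension \cite{Barvinok}. Lemma \ref{lem:count} combines Seidel's proof of the upper bound theorem \cite{Seidel} with the deletion argument used for zones in \cite{ESS,APS}. Aronov, Pellegrini and Sharir \cite{APS} obtain the same exponent, and the same logarithm, for the zone of a surface of dimension $\min(k,w)-1$ in $\R^{k+w-1}$. Products of polygons and grids are standard examples with many faces. The additional work in our constructions is to realize them by neurons, with signs for which the vertices are critical and their contributions do not cancel.

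\subsection{Outline}

Section \ref{sec:background} collects definitions. Section \ref{sec:dual} introduces the dual arrangement and proves the upper bounds. The examples which give the lower bounds are in Section \ref{sec:realize}. Section \ref{sec:morse} treats PL Morse networks, and Section \ref{sec:conclusion} lists the gaps that remain.

\section{Background: Critical Vertices and Compact Supports}\label{sec:background}

Throughout, we assume $n>w$ and write
\[
m=n+k,\quad s=\min(k,w)-1,\quad M=\max(k,w),\quad D=k+w-1=s+M .
\]
Thus $e=s+\fl{M/2}$. We let $q$ be the number of hidden neurons after the first layer. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$, coordinatewise.

\subsection{Critical vertices of $\CF$}

A network of our architecture has the form
\[
F(x)=G\big(W\,y(x)^+\big),
\]
where $y:\R^n\to\R^m$ is affine, $W$ is a $w\times m$ matrix, and $G:\R^w\to\R$ comprises the biases of the second layer and everything after them. The input to a hidden neuron, as a function of $x$, is its \textbf{node map}. The relatively open cells of $\CF$ are the sets on which the signs of all node maps are constant. A cell is \textbf{flat} if $F$ is constant on it. We call the signs of the last $q$ node maps at $x$ the \textbf{later pattern} of $x$.

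To \textbf{freeze} the network at $v$ is to replace each ReLU by the identity if its node map is positive at $v$, and by zero otherwise. Call $v$ a \textbf{transversal vertex} if exactly $n$ node maps $z_1,\dots,z_n$ vanish at $v$ and their frozen versions have independent gradients. Near $v$, each $z_i$ differs from its frozen version by a linear combination of those $z_j^+$ which belong to earlier layers. So the $z_i$ are local PL coordinates, in which
\[
F=F(v)+\sum_{i=1}^n\big(a_iz_i^++a_i'z_i^-\big).
\]

\begin{definition}[Critical Vertex, cf.\ {\cite[Section 3.2]{BM}}]
A transversal vertex is \textbf{critical} if $a_ia_i'>0$ for all $i$.
\end{definition}

A transversal vertex is the unique solution of its frozen equations. It is therefore determined by its sign sequence, and critical vertices persist under small changes of the parameters.

We use the terms \emph{generic} and \emph{supertransversal} as in \cite{GL,Masden}, and need the following facts from those papers. A network is generic if the hyperplanes of each layer are in general position, which holds almost always. For fixed weights, almost every choice of biases is supertransversal. In a generic supertransversal network, exactly $n-i$ node maps vanish on each open $i$-cell. Their frozen versions locally cut out the cell, and so have independent gradients. In particular every vertex is then transversal.

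\begin{definition}[PL Morse Network, cf.\ {\cite[Section 3.2]{BM}}]
We call a network \textbf{PL Morse} if it is generic and supertransversal and $\CF$ has no flat edge.
\end{definition}

\subsection{Cohomology with compact supports}

All spaces below are locally closed semialgebraic sets. Let $H_c^*$ be rational cohomology with compact supports, $\beta_c$ its total dimension, and $\chi_c$ its Euler characteristic. We use the following standard facts \cite{Iversen}.

\begin{enumerate}
\item[(H1)] There is a long exact sequence for a closed subset and its complement, and a Mayer--Vietoris sequence for a cover by two closed sets. In particular $\chi_c$ is additive.
\item[(H2)] If $H_c^*$ vanishes on every fibre of a continuous map, then it vanishes on the source. A proper map with contractible fibres induces an isomorphism on $H_c^*$. Taking a product with $\R$ shifts $H_c^*$ by one degree.
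\item[(H3)] If $U'\subset U$ are nonempty, relatively open convex sets of the same dimension, then $H_c^*(U\setminus U')=0$. For example, $H_c^*$ vanishes on a closed ray.
\end{enumerate}

A decision boundary $F^{-1}(\tau)$ is \textbf{regular} if $\tau$ is not the value of $F$ on a flat cell, vertices included. This excludes finitely many $\tau$. A regular decision boundary is a two-sided PL hypersurface \cite[Lemma 3.16]{GLM}. By Poincar\'e duality, the sum of its ordinary Betti numbers is $\beta_c(F^{-1}(\tau))$.

\section{The Dual Arrangement of a ReLU Network}\label{sec:dual}

Suppose that $y$ is injective, as it is whenever $\CF$ has a vertex. We identify the input space with its image
\[
L=\{y\in\R^m: By=b\},
\]
where $B$ is a $k\times m$ matrix of rank $k$. If the network is generic, then any $k$ columns of $B$ are independent. For $(\lambda,\mu)\in\R^k\times\R^w$, use the columns of $B$ and $W$ to define
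\[
\gamma_j=\lambda\cdot B_j,\qquad \omega_j=\mu\cdot W_j,\qquad \alpha_j=\omega_j-\gamma_j .
\]
For every $y\in\R^m$ we then have
\begin{equation}\label{eq:identity}
\mu\cdot Wy^+-\lambda\cdot By=\sum_{j=1}^m\big(\alpha_jy_j^++\gamma_jy_j^-\big).
\end{equation}

\begin{definition}[Dual Arrangement, Admissible, Proper]
The \textbf{dual arrangement} is defined by the $2m$ linear forms $\alpha_j,\gamma_j$ on $\R^{k+w}$. Its \textbf{faces} are the relatively open cones on which all these forms have constant sign. A point or face is \textbf{admissible} if $\alpha_j\gamma_j\ge0$ for every $j$, and \textbf{proper} if $\lambda\ne0$, that is, if some $\gamma_j\neq 0$.
\end{definition}

Admissibility says that each $\gamma_j$ lies between $0$ and $\omega_j$. In particular, $\mu\ne0$ at a proper admissible point.

\subsection{Multipliers of critical vertices}

\begin{lemma}\label{lem:multiplier}
Let $v$ be a critical vertex with later pattern $\pi$, and let $I$ be the support of $y(v)$. Then $|I|\le k+w$, and there is a proper admissible point $(\lambda,\mu)$ at which:
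\begin{enumerate}
\item $\alpha_j=0$ if $y_j(v)>0$, $\gamma_j=0$ if $y_j(v)<0$, and $\alpha_j\gamma_j>0$ if $y_j(v)=0$;
\item $F(x)-F(v)=\sum_j\big(\alpha_jy_j(x)^++\gamma_jy_j(x)^-\big)$ for every $x$ with later pattern $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ have $d$ zeros. Then $m-|I|+d=n$, so $|I|=k+d$. Freezing turns $G$ and the $d$ vanishing later node maps into affine functions $g_0$ and $g_1,\dots,g_d$ on $\R^w$. Let $W'$ be $W$ with its $j$th column replaced by zero whenever $y_j(v)\le0$.

Transversality says that the $k$ coordinates of $By$ and the $d$ forms $\nabla g_l\cdot W'y$, $l\geq 1$, restrict to a basis of the linear forms on $\R^I$. Hence $d\le w$, and there are $\lambda$ and $\mu=\nabla g_0+\sum_{l\ge1}\nu_l\nabla g_l$ such that $\mu\cdot W'y=\lambda\cdot By$ on $\R^I$. This is (1) for $j\in I$.

At a point with later pattern $\pi$ we have $F=g_0(Wy^+)$, $g_l(Wy^+)=0$ for $l\ge1$, and $By=b$. On such points $F$ therefore differs from \eqref{eq:identity} by a constant. The sum in \eqref{eq:identity} vanishes at $v$, which gives (2).

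For $j\notin I$, the later pattern is $\pi$ along both edges at $v$ which form the $y_j$-axis. By (2), the slopes of $F$ along them are $\alpha_j$ and $\gamma_j$, so $\alpha_j\gamma_j>0$. There are $n-d>0$ such indices, so $\lambda\ne0$.
\end{proof}

\subsection{Preimages of polyhedra}

In the presence of flat cells, critical vertices do not account for all of the topology. The next lemma reads the topology from the dual arrangement directly. Define $\kappa=\prod_j\kappa_j$, where
\[
\kappa_j=\begin{cases}1&\text{if }\alpha_j>0\text{ and }\gamma_j>0,\\-1&\text{if }\alpha_j\le0\text{ and }\gamma_j\le0,\\0&\text{otherwise.}\end{cases}
\]
The function $\kappa$ is constant on faces, and it vanishes on those which are not admissible.

\begin{lemma}\label{lem:duality}
Let $X=\{y\in L: a_l\cdot Wy^+\le\rho_l\text{ for }1\le l\le d\}$, where $a_l\in\R^w$ and $\rho_l\in\R$. For $(\lambda,\nu)\in U=\R^k\times\R_{>0}^d$, put $\mu=\sum_l\nu_la_l$ and $\varphi=\lambda\cdot b-\nu\cdot\rho$. Partition $U$ into the nonempty preimages $C$ of the faces of the dual arrangement. Then
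\[
\beta_c(X)\le\#\{C:\kappa(C)\ne0\},\qquad
\chi_c(X)=(-1)^{k+d}\sum_C\kappa(C)\,\chi_c\big(C\cap\{\varphi\le0\}\big).
\]
\end{lemma}

\begin{proof}
Let $E\subset\R^m\times U$ be the set on which
\[
\sum_l\nu_l(a_l\cdot Wy^+-\rho_l)-\lambda\cdot(By-b)=\varphi+\sum_j\big(\alpha_jy_j^++\gamma_jy_j^-\big)
\]
is nonpositive.

\textit{Projection to $\R^m$.} The fibre of $E$ over $y\in X$ is $U$. Over any other $y$ it is the complement in $U$ of a nonempty open convex set. By (H1)--(H3), $H_c^*(E)=H_c^*(X\times U)$, which is $H_c^*(X)$ shifted by $k+d$.

\textit{Projection to $U$.} Let $E_C$ be the part of $E$ over $C$, and forget the coordinate $y_m$. The fibres have the form $\{\alpha_my_m^++\gamma_my_m^-\le\theta\}$, where $\theta=-\varphi-\sum_{j<m}(\alpha_jy_j^++\gamma_jy_j^-)$.
\begin{itemize}
\item If $\kappa_m=0$, every fibre is empty or a closed ray.
\item If $\kappa_m=1$, the map is proper onto $\{\theta\ge0\}$, and its fibres are compact intervals.
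\item If $\kappa_m=-1$, the fibre is $\R$ when $\theta\ge0$, and a union of at most two disjoint closed rays when $\theta<0$.
\end{itemize}
So $H_c^*(E_C)$ is, respectively, zero, $H_c^*(\{\theta\ge0\})$, or $H_c^*(\{\theta\ge0\})$ shifted by one. The set $\{\theta\ge0\}$ has the same form as $E_C$, with one variable fewer. Repeating, we find that $H_c^*(E_C)=0$ if $\kappa(C)=0$. Otherwise it is $H_c^*(C\cap\{\varphi\le0\})$, shifted by the number of $j$ with $\kappa_j=-1$. As $C$ is relatively open and convex, this has dimension at most one by (H3). Both claims follow from (H1), adding the sets $E_C$ in order of increasing $\dim C$.
\end{proof}

\subsection{Counting admissible faces}

Call $(B,W)$ \textbf{free} if its entries are algebraically independent over $\mathbb{Q}$. For almost every network, $B$ can be chosen so that $(B,W)$ is free. Indeed, write $B=(\mathrm{Id}\mid B')$. The entries of $B'$ and $W$ are almost always algebraically independent, and we may multiply $B$ on the left by a matrix of further independent transcendentals.

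Let $f(k,w,m)$ be the largest number of proper admissible faces for a free pair.

\begin{lemma}\label{lem:count}
For fixed $k$ and $w$, we have $f(k,w,m)=O(m^e\ell(m))$.
\end{lemma}

\begin{proof}
We may assume $m>k+w$.

\textit{The forms which vanish at a proper admissible point are independent.} Since $\lambda\ne0$ and $\mu\ne0$, at most $k-1$ of the $\gamma_j$ vanish, and at most $w-1$ indices have $\alpha_j=\gamma_j=0$. For these last indices replace $\alpha_j$ by $\omega_j$. The forms $\gamma_j$ and $\omega_j$ so obtained are independent. The remaining vanishing $\alpha_j$ have coefficients which are algebraically independent of theirs and of each other. So the whole family has maximal rank. It has a nonzero common zero, and is therefore independent.

\textit{Reduction to small codimension.} Let $f_a(m)$ be the largest number of proper admissible faces on which exactly $a$ forms vanish. The closure of a proper admissible face is a pointed cone, and one of its extreme rays is proper and admissible. Such a ray lies on exactly $D$ of the hyperplanes, and so in the closure of $3^D$ faces. It is therefore enough to count these rays.

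By independence, each such ray is a simple extreme ray of some full-dimensional admissible face. For each full-dimensional face, fix a $D$-polytope which is a section of its closure, and a linear function which is injective on the vertices of that polytope. At a simple vertex, at least half of the $D$ edges ascend or at least half descend. Those edges span a face of codimension $a\le D/2$, of which the vertex is the lowest or the highest point. The corresponding cone is proper and admissible, and borders $2^a$ full-dimensional faces. Hence
\[
f(k,w,m)=O\Big(\sum_{a\le D/2}f_a(m)\Big).
\]

\textit{Deleting a neuron.} A face counted by $f_a(m)$ has $\alpha_j\gamma_j>0$ for at least $m-a$ indices $j$. For each of them, it lies in a proper admissible face $C$, with $a$ vanishing forms, of the arrangement with neuron $j$ deleted. At most two of our faces lie in the same $C$, one with $\alpha_j,\gamma_j>0$ and one with $\alpha_j,\gamma_j<0$. If both occur, then by convexity $C$ meets each of the hyperplanes $\gamma_j=0$ and $\omega_j=0$.

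When $s=0$ this is impossible, since $\lambda\ne0$ and $\mu\ne0$ on $C$. When $s\ge1$, restrict the other neurons to $\gamma_j=0$ if $k\le w$, and to $\omega_j=0$ otherwise. Eliminating one coordinate gives a free pair with parameters $(k',w')$, for which $M$ is unchanged and $s$ is smaller by one. Distinct faces $C$ restrict to distinct proper admissible faces of this pair. Writing $f'=f(k',w',\cdot)$, or $f'=0$ when $s=0$, we obtain
\[
(m-a)f_a(m)\le m\big(f_a(m-1)+f'(m-1)\big).
\]
Equivalently,
\[
\frac{f_a(m)}{\binom ma}\le\frac{f_a(m-1)}{\binom{m-1}a}+\frac{f'(m-1)}{\binom{m-1}a}.
\]

\textit{Induction on $s$.} If $s=0$, then $f_a(m)=O(m^a)$ and $a\le\fl{M/2}=e$. If $s\ge1$, then by induction $f'(m)=O(m^{e-1}\ell(m))$, and $f'(m)=O(m^{e-1})$ when $s=1$. We have $a\le\fl{(s+M)/2}\le e$, and $a=e$ is possible only when $s=1$ and $M$ is odd. Summing the recurrence gives $f_a(m)=O(m^e\ell(m))$ when $a<e$. When $a=e$ it gives $O(m^e\log m)$, which is the same bound.
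\end{proof}

\begin{theorem}\label{thm:upper}
Fix $k\geq 1$ and the widths after the first hidden layer. Every network of architecture $(n,n+k,w,\dots,1)$ has $O(n^e\ell(n))$ critical vertices. For almost every such network, every regular decision boundary has total Betti number $O(n^e\ell(n))$.
\end{theorem}

\begin{proof}
Critical vertices persist under perturbation, so for both statements we may assume that $(B,W)$ is free. The face which contains the point from Lemma \ref{lem:multiplier} determines $I$. The vertex is determined by $I$, the signs of $y(v)$ on $I$, and its later pattern. So there are at most $2^{k+w}3^qf(k,w,m)$ critical vertices.

An improper face with $\kappa\ne0$ is a face of the pointed cone $\{\lambda=0,\ \omega_j\le0\text{ for all }j\}$. By the upper bound theorem \cite{McMullen}, there are $O(m^{\fl{(w-1)/2}})=O(m^e)$ of these. Lemmas \ref{lem:duality} and \ref{lem:count} therefore give $\beta_c(X)=O(n^e\ell(n))$, uniformly over the preimages $X\subset L$ of closed convex polyhedra under $y\mapsto Wy^+$. The set $G^{-1}(\tau)$ is a union of at most $2^q$ closed convex polyhedra. Their intersections are again closed convex polyhedra, so Mayer--Vietoris gives the bound on $\beta_c(F^{-1}(\tau))$.
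\end{proof}

\section{Realizability of the Exponent}\label{sec:realize}

To construct examples, we choose the dual arrangement first and recover a network from it. It is convenient to work in an affine chart, where $\mu$ is replaced by a point $t\in\R^{w-1}$.

\subsection{From dual models to networks}

\begin{definition}[Dual Model, Corner, Good Corner]
A \textbf{dual model} consists of $m$ \textbf{neurons} $(\gamma_j,\omega_j)$, where $\gamma_j$ is linear in $\lambda\in\R^k$ and $\omega_j$ is affine in $t\in\R^{w-1}$, together with an affine function $\varphi(\lambda,t)$ on $\R^D$. We define $\alpha_j=\omega_j-\gamma_j$ and admissibility as before.

A \textbf{corner} is an admissible point at which exactly $D$ of the functions $\alpha_j,\gamma_j$ vanish, provided that these belong to distinct neurons and have independent gradients. Denote them by $g_j$, $j\in I$, and write
\[
-\nabla\varphi=\sum_{j\in I}\theta_j\nabla g_j .
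\]
The corner is \textbf{good} if every $\theta_j>0$. Its \textbf{index} is the number of $j\notin I$ with $\gamma_j<0$.
\end{definition}

Good corners persist under small changes of the model. Any affine function $\alpha$ on $\R^D$ determines a neuron, since $-\gamma$ is its linear part in $\lambda$.

Given a model with a corner, let $B_j=\nabla\gamma_j$ and $b=\nabla_\lambda\varphi$. Then $B$ has rank $k$, and we take the first layer to be any affine parametrization of $L=\{By=b\}$. Put
\[
z(y,t)=\varphi(0,t)+\sum_j\omega_j(t)\,y_j^+ .
\]
The identity \eqref{eq:identity} becomes
\begin{equation}\label{eq:affine}
z(y,t)-\lambda\cdot(By-b)=\varphi+\sum_j\big(\alpha_jy_j^++\gamma_jy_j^-\big).
\end{equation}
When $w\geq2$, all weights and biases after the second layer will be positive. The neurons in those layers are then always active, so $F$ is a constant plus a positive combination of the outputs of the second layer. By rescaling the second layer we can prescribe the coefficients.

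\begin{lemma}\label{lem:realize}
Choose $t^*\in\R^{w-1}$ and $T$ so that $0<t_l^*-t_l<T$ for all $l$ at each member of a given nonempty set of good corners. Let $z_0=z(y,t^*)+c$, with $c$ large, and let $z_l=-\partial z/\partial t_l$ for $1\le l<w$. Take
\[
F=z_0^++T\sum_{l\ge1}z_l^++\mathrm{const}\quad\text{if }w\ge2,\qquad F=z_0\quad\text{if }w=1 .
\]
Then the given corners yield distinct critical vertices of $F$.
\end{lemma}

\begin{proof}
Fix one of the corners. Let $\bar y_j=\theta_j$ if $g_j=\alpha_j$, let $\bar y_j=-\theta_j$ if $g_j=\gamma_j$, and let $\bar y_j=0$ for $j\notin I$. At $y=\bar y$, the right side of \eqref{eq:affine} has zero gradient in $(\lambda,t)$. Hence $B\bar y=b$, and $z_l(\bar y)=0$ for $l\ge1$. As $c$ is large, $z_0(\bar y)>0$.

So exactly $(m-D)+(w-1)=n$ node maps vanish at $\bar y$. The derivative of $(By,z_1,\dots,z_{w-1})$ along $\R^I$ has columns $\pm\nabla g_j$, so $\bar y$ is a transversal vertex. Put $\mu_l=t_l^*-t_l$, so that $z(y,t)=z(y,t^*)+\sum_{l\ge1}\mu_lz_l$. By \eqref{eq:affine}, near $\bar y$ in $L$,
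\[
F=\mathrm{const}+\sum_{j\notin I}\big(\alpha_jy_j^++\gamma_jy_j^-\big)+\sum_{l\ge1}\big((T-\mu_l)z_l^++\mu_lz_l^-\big).
\]
Thus $\bar y$ is critical. Its signs determine the functions $g_j$, and hence the corner.
\end{proof}

\subsection{A product of polygons and walls}\label{sec:product}

Fix $N\ge1$. For $a\in\{-1,1,2,\dots,2N\}$, put
\[
h_a(x,x')=x'-2ax+a^2,\qquad
\sigma_a=\begin{cases}+1&\text{if $a$ is positive and odd,}\\-1&\text{otherwise.}\end{cases}
\]
The lines $h_a=0$ are tangent to the parabola $x'=x^2$. So the unbounded polygon $\Pi=\{h_a\ge0\text{ for all }a\}$ has one vertex for each pair of consecutive labels $a<a'$. For such a pair,
\[
\nabla x'=\frac{a'}{a'-a}\nabla h_a-\frac{a}{a'-a}\nabla h_{a'} .
\]
Both coefficients are nonzero. Their signs are $\sigma_a$ and $\sigma_{a'}$ exactly when $a$ is positive and odd, which happens at $N$ vertices.

For $d\ge1$, let $P_d\subset\R^d$ be the product of $\fl{d/2}$ copies of $\Pi$ and, if $d$ is odd, a ray $\{x'\ge0\}$ with $h=x'$ and $\sigma=+1$. Let $\psi$ be the sum of the coordinates $x'$ of the factors. It is proper and bounded below on $P_d$. Each facet of $P_d$ carries a function $h$ and a sign $\sigma$. Call a vertex \textbf{good} if $\nabla\psi$ is a positive combination of the vectors $\sigma\nabla h$ of its facets. There are $N^{\fl{d/2}}$ good vertices, and each lies on exactly $\fl{d/2}$ negative facets.

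Every $h$ has derivative $1$ in the direction which increases all the coordinates $x'$ at unit rate. We use linear coordinates $\zeta$ on $\R^d$ in which this is the first coordinate direction, so that $\partial h/\partial\zeta_1=1$ for every facet.

Now write $\lambda=(\lambda_0,\dots,\lambda_{k-1})$ and $t=(t_1,\dots,t_{w-1})$. For $1\le i\le s$, put $u_i=\lambda_i$ and $\eta_i=\lambda_i-t_i$. For $s<i<M$, let $\eta_i$ be whichever of $\lambda_i,t_i$ exists. Then $(\lambda_0,u,\eta)$ are linear coordinates on $\R^D$. For $1\le i\le s$ and $1\le a\le2N$, define the \textbf{wall neuron}
\begin{equation}\label{eq:wall}
\gamma=\sigma_a(\lambda_i-2a\lambda_0),\qquad\omega=\sigma_a(2t_i-4a-1).
\end{equation}
Where $\lambda_0=1$ and $\eta=0$, it has $\gamma=\sigma_a(u_i-2a)$ and $\alpha=\sigma_a(u_i-2a-1)$, so it removes the slab $2a<u_i<2a+1$ from the admissible set. We will place a thin copy of $\R^s\times P_M$ along this $s$-dimensional flat and let the walls slice it.

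\begin{lemma}\label{lem:model}
Let $m\ge e(2N+1)+1$. There are a number $R>0$, a full-dimensional simplex $\Delta\subset\R^{w-1}$, and a nonempty open set of dual models with $m$ neurons, for each of which the set
\[
K=\{(\lambda,t)\text{ admissible}:\ t\in\Delta,\ \varphi\ge-R\}
\]
has the following properties.
\begin{enumerate}
\item $K$ is compact, and on it $t\in\interior\Delta$ and $\varphi<R$.
\item Each point of $K$ at which at least $D$ of the functions $\alpha_j,\gamma_j$ vanish is a corner with $\varphi>-R$ and all $\theta_j\ne0$.
\item $K$ contains $(2N+1)^sN^{\fl{M/2}}$ good corners, and the sum of $(-1)^{\mathrm{index}}$ over them is $\pm(2N-1)^sN^{\fl{M/2}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Construction.} For small $\varepsilon>0$, use the coordinates $u$ and
\[
\zeta=\big((1-\lambda_0)/\varepsilon^2,\ \eta/\varepsilon\big)\in\R^M,
\]
and put $\varphi=-\sum_iu_i-\psi(\zeta)$. Choose $R$ so that $|\varphi|<R$ whenever $u\in[0,4N+1]^s$ and $\zeta$ is a vertex of $P_M$. The set
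\[
Q=\{(u,\zeta):u\ge0,\ \zeta\in P_M,\ \varphi\ge-R\}
\]
is compact, and $\varphi<R$ on it. Choose $A$ larger than every $u_i$ on $Q$. Choose $\Delta$ so that its interior contains $(u,0)\in\R^{w-1}$ for all $(u,\zeta)\in Q$. None of these choices depends on $\varepsilon$. The neurons are:
\begin{itemize}
\item for each facet of $P_M$, the neuron with $\alpha=\varepsilon^2\sigma h(\zeta)$;
\item the $2Ns$ wall neurons \eqref{eq:wall};
\item for $1\le i\le s$, the neuron $(\gamma,\omega)=(\lambda_i,A)$;
\item enough copies of $(\gamma,\omega)=(\lambda_0,2)$ to bring the total to $m$.
\end{itemize}

Because $\partial h/\partial\zeta_1=1$, a facet neuron has $\gamma=\sigma\lambda_0$ and $\omega=\sigma$, up to terms in $(\lambda,t)$ whose coefficients are $O(\varepsilon)$. For small $\varepsilon$, its $\omega$ has sign $\sigma$ throughout $\Delta$, so admissibility forces $h\ge0$. The neurons $(\lambda_i,A)$ force $u\ge0$. Thus $K\subset Q$. On $Q$ we have $t\to(u,0)$ uniformly as $\varepsilon\to0$, which gives (1).

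\textit{The limit $\varepsilon\to0$.} In the coordinates $(u,\zeta)$ we have $\lambda_0\to1$ and $\eta\to0$. For a facet neuron, $\alpha/\varepsilon^2=\sigma h$ and $\gamma\to\sigma$. In the limit, the admissible part of $Q$ is therefore obtained by removing the slabs $2a<u_i<2a+1$. At least $D$ functions vanish precisely when $\zeta$ is a vertex of $P_M$ and each $u_i\in\{0,2,3,\dots,4N+1\}$. These points satisfy the conditions in (2).

Since $-\nabla\varphi=\sum_i\nabla u_i+\nabla\psi$, such a point is good exactly when $\zeta$ is good and each $u_i$ is $0$, $2a$ or $2a+1$ with $a$ odd. This gives the count in (3). The facet neurons contribute the same amount to the index of every good corner. The walls in direction $i$ contribute $N$ when $u_i=0$. When $u_i\in\{2a,2a+1\}$ with $a$ odd, the negative walls are those with even label less than $a$ and those with odd label greater than $a$. They number
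\[
\frac{a-1}2+\frac{2N-1-a}2=N-1 .
\]
Each direction thus contributes a factor $\pm(2N-1)$ to the signed sum.

\textit{Stability.} The limiting corners persist for small $\varepsilon$, with the same indices and the same signs of the $\theta_j$. By compactness of $Q$, there is no other point of $K$ at which $D$ functions vanish. So (1)--(3) hold for small $\varepsilon$, which we now fix. The $\gamma_j$ span the linear forms on $\R^k$, and $|\gamma_j|\le|\omega_j|$ at admissible points. Hence $K$ remains uniformly bounded when the model is perturbed, and so lies in any prescribed neighbourhood of the original $K$. The same compactness argument gives (1)--(3) for all nearby models.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $k\geq 1$ and the widths after the first hidden layer. For all large $n$, there is a nonempty open set of networks of architecture $(n,n+k,w,\dots,1)$ with $\Omega(n^e)$ critical vertices. There is also a set of such networks of positive measure, each having a regular decision boundary with total Betti number $\Omega(n^e)$.
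\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:model} with $N=\Theta(n)$. The first statement follows from Lemma \ref{lem:realize} and the persistence of critical vertices. The second is trivial when $e=0$, so assume $e\ge1$.

\textit{Two regions.} Let $t^{(1)},\dots,t^{(w)}$ be the vertices of $\Delta$, and put
\[
X_\tau=\{y\in L:\ z(y,t^{(l)})\le\tau\text{ for all }l\}.
\]
Apply Lemma \ref{lem:duality} with $W_{lj}=\omega_j(t^{(l)})$, taking the $a_l$ to be the unit vectors. The slice $\sum_l\nu_l=1$ of the cone $U$ is $\R^k\times\interior\Delta$, with $\nu$ as barycentric coordinates. On this slice, the function called $\varphi$ in that lemma is our $\varphi-\tau$. Hence, with a sign independent of $\tau$,
\[
\chi_c(X_\tau)=\pm\sum_C\kappa(C)\,\chi_c\big(C\cap\{\varphi\le\tau\}\big),
\]
where $C$ runs over the faces into which the functions $\alpha_j,\gamma_j$ divide $\R^k\times\interior\Delta$. Since $\varphi<R$ on $K$,
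\begin{equation}\label{eq:difference}
\chi_c(X_R)-\chi_c(X_{-R})=\pm\sum_{C\text{ meets }\{\varphi>-R\}}(-1)^{\dim C}\kappa(C).
\end{equation}

\textit{Grouping faces into lower stars.} Let $C$ contribute a nonzero term. By parts (1) and (2) of Lemma \ref{lem:model}, $\varphi$ attains its maximum on the closure of $C$ at a single point, which is a corner in $K$. At a given corner, $\varphi=\mathrm{const}-\sum_{j\in I}\theta_jg_j$. So the faces with that highest point are the $2^D$ incident faces on which each $g_j$ is zero or has the sign of $\theta_j$.

Their total contribution is a product over the neurons. The neurons outside $I$ together give $(-1)^{\mathrm{index}}$. A neuron $j\in I$ gives the value of $\kappa_j$ where $g_j=0$, minus its value where $g_j$ has the sign of $\theta_j$. If $\theta_j<0$, this difference is $0$. If $\theta_j>0$, it is $0-1$ or $-1-0$, according as the other function of the neuron is positive or negative. A good corner therefore contributes $(-1)^{D+\mathrm{index}}$ to \eqref{eq:difference}, and the other corners contribute nothing. By part (3) of Lemma \ref{lem:model},
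\[
|\chi_c(X_\tau)|\ge\tfrac12(2N-1)^sN^{\fl{M/2}}
\]
for at least one of the values $\tau=\pm R$.

\textit{A regular decision boundary.} If $w\ge2$, take the functions $z(y,t^{(l)})-\tau$ as the node maps of the second layer, followed by any positive weights and biases. If $w=1$, take $F=z$. In both cases $X_\tau=\{F\le\tau_0\}$ for some $\tau_0$. Choose $\tau_1>\tau_0$ so close to $\tau_0$ that $F^{-1}(\tau_1)$ is regular and every open cell of $\CF$ which meets $\{F>\tau_0\}$ also meets $\{F>\tau_1\}$. By (H3), $\chi_c(\{F\le\tau_1\})=\chi_c(X_\tau)$. Mayer--Vietoris for the two closed sides of $F^{-1}(\tau_1)$ now gives
\[
\beta_c\big(F^{-1}(\tau_1)\big)\ge\beta_c(\{F\le\tau_1\})-\beta_c(\R^n)\ge|\chi_c(X_\tau)|-1=\Omega(n^e).
\]
Nearby parameters come from nearby dual models. So this argument applies throughout an open set of parameters, after shifting the biases of the second layer by one of two fixed amounts. One of the two shifts succeeds on a set of positive measure.
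\end{proof}

\section{Realizability for PL Morse Networks}\label{sec:morse}

The networks of Theorem \ref{thm:lower} may have flat cells. We now impose the hypothesis of \cite{BM} that there are no flat edges. We begin with a necessary condition for this, and then give a sufficient one.

\subsection{Flat edges in the dual model}

\begin{lemma}\label{lem:necessary}
If $F$ is PL Morse, then there is $\lambda^*\in\R^k$ with $\gamma_j(\lambda^*)>0$ for all $j$.
\end{lemma}

\begin{proof}
Otherwise, by Gordan's alternative, the columns of $B$ have a nontrivial nonnegative dependence. Any $k$ columns are independent, so the columns in this dependence span $\R^k$, and hence positively span it. Every vector is then a strictly positive combination of all the columns. Applying this to $-b$ gives a point of $L$ whose coordinates are all negative. The $n$-cell containing it is flat. That cell contains no line, so it has an edge, which is also flat.
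\end{proof}

In the setting of Lemma \ref{lem:realize}, regard $z_1,\dots,z_{w-1}$ as affine functions of $p=y^+$. Choose $d\ge0$ of these functions and $d$ coordinates of $p$, and set the other coordinates to zero. If the resulting square system $z_l=0$ is invertible, call its solution \textbf{basic}. There are finitely many basic vectors, and for $w=1$ the only one is $0$.

\begin{lemma}\label{lem:sufficient}
In Lemma \ref{lem:realize}, suppose that some $\lambda^*$ satisfies $\gamma_j(\lambda^*)>0$ for all $j$, and
\begin{equation}\label{eq:basic}
b\cdot\lambda^*>\sum_j\gamma_j(\lambda^*)\,p_j\qquad\text{for every basic }p .
\end{equation}
If $w\ge2$, suppose also that $\omega_j(t^*)>0$ for all $j$. Then there are PL Morse networks arbitrarily close to $F$.
\end{lemma}

\begin{proof}
Keep the weights of $z_1,\dots,z_{w-1}$ fixed. They are independent, because the model has a corner. Perturb all other weights, and all biases, slightly and at random. Almost surely the result is generic and supertransversal, and the strict inequalities in the statement persist. If $w\ge2$, then $z_0$ has positive weights and a large bias, so it is positive everywhere. In all cases, then, $\CF$ does not depend on the weights of $z_0$.

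Suppose that $y^+$ has a constant value $p$ on some edge, and that $d$ of the $z_l$, $l\geq 1$, vanish on that edge. In the interior of the edge, $y$ has $m-(n-1-d)=k+d+1$ nonzero coordinates. The direction of the edge lies in $\ker B$ and is supported on the negative coordinates, so at least $k+1$ coordinates are negative. Thus $p$ has at most $d$ nonzero entries. The frozen versions of the $d$ vanishing $z_l$ involve only these coordinates and have independent gradients. So $p$ is basic. On the edge,
\[
b\cdot\lambda^*=\sum_j\gamma_j(\lambda^*)\,y_j\le\sum_j\gamma_j(\lambda^*)\,p_j ,
\]
which contradicts \eqref{eq:basic}.

Hence $y^+$ is nonconstant on every edge. The slope of $F$ along an edge is then a nonconstant affine function of the weights of $z_0$, and it is almost surely nonzero.
\end{proof}

\subsection{Architectures with a bound independent of $n$}

\begin{theorem}\label{thm:morse}
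Fix $k\ge1$ and the widths after the first hidden layer. For $n>w$, let $c(n)$ be the largest number of critical vertices of a PL Morse network of architecture $(n,n+k,w,\dots,1)$.
\begin{enumerate}
\item If $k=1$, then $c(n)\le2\cdot3^q$.
\item For the architecture $(n,n+2,1)$, we have $c(n)=3$.
\item For the architecture $(n,n+k,1)$ with $k\ge3$, we have $c(n)=\Theta(n^{\fl{k/2}})$.
\item If $k,w\ge2$, then $c(n)=\Omega(n^{s+\fl{(M-1)/2}})$.
\end{enumerate}
In particular, $c(n)$ is bounded exactly in cases (1) and (2).
\end{theorem}

\begin{proof}
\textbf{One spare neuron.} By Lemma \ref{lem:necessary}, we may assume that every $B_j>0$. At the point assigned to a critical vertex $v$ by Lemma \ref{lem:multiplier}, every $\gamma_j$ has the strict sign of $\lambda$. So does every $\alpha_j$ with $j\notin I$. Also $y(v)\ge0$, and $\alpha_j=0$ for $j\in I$.

Let $x$ have the same later pattern as $v$. By part (2) of that lemma, $F(x)-F(v)$ has the strict sign of $\lambda$, unless $y(x)$ is nonnegative and supported in $I$. In that case $x$ solves the frozen equations of $v$, so $x=v$. Thus $v$ is the unique minimum or the unique maximum of $F$ among the points with its later pattern. There are at most $3^q$ later patterns.

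\medskip
\textbf{Two spare neurons, one hidden layer.} Here $\mu=1$ in Lemma \ref{lem:multiplier}, so the $\omega_j$ are the output weights. After a perturbation they are all nonzero. The admissible $\lambda$ form an intersection $Z$ of $m$ strips in $\R^2$. Each critical vertex gives a good corner of $Z$ for $\varphi=b\cdot\lambda$, different from the origin, because $b=\sum_{j\in I}y_j(v)B_j$. This corner determines the vertex. We may assume that one exists, so that $Z$ is a polygon.

The origin is a vertex of $Z$. Let $\Gamma$ be the cone of $Z$ at the origin, and $\Gamma^*$ its dual cone, which is pointed. The two edges at the origin lie on lines $\gamma_j=0$. The remaining edges form a path and lie on lines $\alpha_j=0$. Give each edge the sign $\sigma$ of the corresponding $\omega_j$. Its outer normal $\nu$ is $-\sigma B_j$ for an edge at the origin, and $\sigma B_j\in\Gamma^*$ for an edge of the path. So a corner is good exactly when $b$ is a positive combination of the vectors $\sigma\nu$ of its two edges.

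It follows that a good corner with two equal signs is the unique maximum or minimum of $\varphi$ on $Z$. At a good corner with different signs, $\varphi$ increases as the boundary passes from the negative edge to the positive edge.

Along the path, $\nu$ turns monotonically inside $\Gamma^*$, and by Lemma \ref{lem:necessary} the sign $\sigma$ is that of $\nu\cdot\lambda^*$. So the sign changes at no more than one interior vertex of the path. Together with the two ends of the path, this accounts for at most three good corners.

Any other good corner is an interior vertex with equal signs. Then $\pm b\in\interior\Gamma^*$, so this vertex and the origin are the two extrema of $\varphi$, and no other good corner has equal signs. If there were three further good corners, they would be all of the sign changes away from the origin. Two of them would be consecutive sign changes on one of the two $\varphi$-monotone arcs of $\partial Z$. These cannot both pass from negative to positive. Hence $c(n)\le3$.

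For equality, take $\varphi=3\lambda_0+\lambda_1$ and the neurons
\[
(\gamma,\omega)=(\lambda_0,2),\quad(-\lambda_1,-2),\quad(2\lambda_0+\lambda_1,5),
\]
together with $n-1$ copies of $(\lambda_0,3)$. The points $(2,0)$, $(2,1)$ and $(\frac32,2)$ are good corners, with coefficients $\theta$ equal to $(3,1)$, $(1,1)$ and $(\frac12,\frac32)$. Lemmas \ref{lem:realize} and \ref{lem:sufficient} apply with $\lambda^*=(1,-1)$.

\medskip
\textbf{At least three spare neurons, one hidden layer.} The upper bound is Theorem \ref{thm:upper}. For the lower bound, begin with the model constructed in Lemma \ref{lem:model} for the parameters $(k-2,1)$, with $m-(2N+1)$ neurons and $N=\Theta(n)$. Adjoin two coordinates $\lambda_{k-2}=x$ and $\lambda_{k-1}=A'-x'$, where $A'$ exceeds every $h_a$ at every vertex of $\Pi$. Subtract $x'$ from $\varphi$, and for each label $a$ of $\Pi$ add the neuron
\[
(\gamma,\omega)=\begin{cases}
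\big(\lambda_{k-1}+2a\lambda_{k-2},\ A'+a^2\big)&\text{if }\sigma_a=+1,\\
\big(\lambda_{k-1}+2a\lambda_{k-2}-(A'+a^2)\lambda_0,\ -A'\big)&\text{if }\sigma_a=-1.
\end{cases}
\]
In the first case $\alpha=h_a$ and $\gamma=A'+a^2-h_a$. In the second, $\gamma\to-h_a$ and $\alpha\to h_a-A'$ as $\varepsilon\to0$. Thus in the limit one function of the neuron is $\sigma_ah_a$, and the other has the strict sign $\sigma_a$ at every vertex of $\Pi$.

For small $\varepsilon$, each of the $N^{\fl{k/2}}$ good vertices of $P_{k-2}\times\Pi$ therefore gives a good corner. Let $\lambda^*$ be the last unit vector. Then $b\cdot\lambda^*=1$, while $\gamma(\lambda^*)$ is $1$ for the new neurons and $0$ for the old ones. Add a small positive multiple of $\lambda_{k-1}$ to each old $\gamma$, and apply Lemmas \ref{lem:realize} and \ref{lem:sufficient}.

\medskip
\textbf{At least two spare neurons and a second hidden layer.} We give up one dimension of the polyhedron in order to secure \eqref{eq:basic}. Take $N=\Theta(n)$, $\zeta=\eta/\varepsilon\in\R^{M-1}$, and
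\[
\varphi=R\lambda_0-\sum_iu_i-\psi(\zeta).
\]
The constants $\varepsilon$, $A_\pm$ and $R$ are chosen below. The neurons are:
\begin{itemize}
\item one neuron $(\gamma,\omega)=(\lambda_0,1)$, which has $\alpha=1-\lambda_0$;
\item for each facet of $P_{M-1}$, the neuron with $\alpha=\sigma h(\zeta)+\sigma A_\sigma(1-\lambda_0)$;
\item the wall neurons \eqref{eq:wall} with $a$ odd;
\item enough copies of $(\lambda_0,2)$ to bring the total to $m$.
\end{itemize}

\textit{The hyperplane $\lambda_0=1$.} Here a facet neuron has $\alpha=\sigma h$, and a wall has $\gamma=u_i-2a$ and $\alpha=u_i-2a-1-2\varepsilon\zeta_i$. Mark the points at which $\zeta$ is a good vertex and one wall function vanishes in each direction $i$. Fix $\varepsilon$ small. There are then $(2N)^sN^{\fl{(M-1)/2}}$ marked points. At each of them, all $t_l<5N$ and the other walls have $\alpha\gamma>0$. Moreover, within the hyperplane, $-\nabla\varphi$ is a positive combination of the $D-1$ independent gradients of the vanishing wall and facet functions. None of this depends on $A_\pm$ or $R$.

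\textit{Choice of constants.} The constant $A_\sigma$ enters a facet neuron by adding $\sigma A_\sigma\lambda_0$ to $\gamma$ and $\sigma A_\sigma$ to $\omega$. First choose $A_-$ so that the negative facet neurons have $\gamma<0$ at all marked points. Next put
\[
\lambda^*=(1,Y,5N,\dots,5N),\qquad t^*=(Y,5N,\dots,5N).
\]
As $s\ge1$, we have $\zeta_1=(\lambda_1-t_1)/\varepsilon$. So for a negative facet neuron, the coefficient of $\lambda_1$ in $\gamma$ and the coefficient of $t_1$ in $\omega$ both equal $1/\varepsilon$. Choose $Y\ge5N$ so that $\gamma(\lambda^*)>0$ and $\omega(t^*)>0$ for these neurons. Then choose $A_+$ so that the same two inequalities hold for the positive facet neurons, and so that these have $\gamma>0$ at all marked points. For the remaining neurons, $\gamma(\lambda^*)>0$ and $\omega(t^*)>0$ by inspection.

The marked points are now corners. At each of them, the coefficient $\theta$ of the function $1-\lambda_0$ is $R$ plus a constant, and the other coefficients are positive. Also $b\cdot\lambda^*$ is $R$ plus a constant, while the basic vectors do not depend on $R$. For large $R$, all marked points are therefore good corners and \eqref{eq:basic} holds. Lemmas \ref{lem:realize} and \ref{lem:sufficient} complete the proof.
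\end{proof}

\begin{remark}
The absence of flat edges is essential in (1) and (2). Without it, Theorems \ref{thm:upper} and \ref{thm:lower} give a maximum of $\Theta(n^{\fl{w/2}})$ when $k=1$, and of $\Theta(n)$ for $(n,n+2,1)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When the first hidden layer exceeds the input dimension by a fixed amount and the later widths are fixed, an arrangement of fixed dimension controls both the critical vertices of a ReLU network and the Betti numbers of its decision boundaries. This determines their worst-case growth exponent. It also identifies which of these architectures admit a bound independent of $n$ for PL Morse networks.

Two gaps remain, both for $k,w\ge2$. When $\max(k,w)$ is odd, our upper and lower bounds differ by a factor $\log n$, which arises in the same way as the logarithm in \cite{APS}. When $\max(k,w)$ is even, the bounds match for general networks, but our PL Morse examples fall short by a factor $n$. We do not know whether flat cells are needed to attain the full exponent in that case.

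\begin{thebibliography}{99}

\bibitem{Agrachev} A.~A. Agrachev. Topology of quadratic maps and Hessians of smooth maps. \emph{J. Soviet Math.} 49, 1990.

\bibitem{APS} B.~Aronov, M.~Pellegrini and M.~Sharir. On the zone of a surface in a hyperplane arrangement. \emph{Discrete Comput. Geom.} 9, 1993.

\bibitem{Barvinok} A.~I. Barvinok. On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. \emph{Math. Z.} 225, 1997.

\bibitem{Beshkov} K.~Beshkov. Constructive bounds for the topological expressivity of neural networks. arXiv:2610.13931, 2026.

\bibitem{BS} M.~Bianchini and F.~Scarselli. On the complexity of neural network classifiers: a comparison between shallow and deep architectures. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 25, 2014.

\bibitem{BM} R.~Brooks and M.~Masden. Combinatorial regularity for relatively perfect discrete Morse gradient vector fields of ReLU neural networks. arXiv:2412.18005, 2024.

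\bibitem{ESS} H.~Edelsbrunner, R.~Seidel and M.~Sharir. On the zone theorem for hyperplane arrangements. \emph{SIAM J. Comput.} 22, 1993.

\bibitem{EG} E.~Ergen and M.~Grillo. Topological expressivity of ReLU neural networks. \emph{Conference on Learning Theory}, 2024. arXiv:2310.11130.

\bibitem{Gharesifard} B.~Gharesifard. On the topology of neural network superlevel sets. arXiv:2603.02973, 2026.

\bibitem{GL} J.~E. Grigsby and K.~Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. arXiv:2008.09052, 2020.

\bibitem{GLM} J.~E. Grigsby, K.~Lindsey and M.~Masden. Local and global topological complexity measures of ReLU neural network functions. arXiv:2204.06062, 2022.

\bibitem{Iversen} B.~Iversen. \emph{Cohomology of Sheaves}. Springer, 1986.

\bibitem{Masden} M.~Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.

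\bibitem{McMullen} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.

\bibitem{Seidel} R.~Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. \emph{Comput. Geom.} 5, 1995.

\end{thebibliography}

\end{document}
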